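# When is it safe to iterate upside-down reinforcement learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upside-down reinforcement learning and goal-conditioned supervised learning repeat one step: roll out the current policy, relabel the data with the outcomes achieved, and imitate it. Štrupl et al. left open whether this loop is asymptotically stable when a deterministic environment is perturbed by noise of size $\epsilon$. We settle the question. The goal-reaching objective is always stable: below an explicit noise threshold, the regret is $O(\epsilon L)$ at every iteration from the second on, where $L$ bounds the number of training segments per episode. This rate is tight. The policies are not always stable, even in a six-state environment with one noisy transition. We also determine the worst-case long-run regret beyond the threshold. With $K$ commands, initial coverage $\alpha$ and horizon $H\ge3$, it is $\min\{1,\epsilon(K+\alpha^{-(1-1/H)})\}$ up to factors polynomial in $H$. In particular, arbitrarily small noise can turn an almost perfect policy into one that almost always fails. The stability guarantee extends to inexact fitting and finite samples.

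## 1 Introduction

A simple way to do reinforcement learning with supervised tools is to treat every trajectory as a demonstration of whatever it achieved. Done once on a fixed dataset, this is return-conditioned supervised learning (RCSL). Done repeatedly on the learner's own rollouts, it is upside-down RL [3, 4] or goal-conditioned supervised learning (GCSL) [5], and it underlies the online decision transformer [6]. Štrupl et al. [2] place these loops in a common framework called episodic upside-down RL (eUDRL).

Relabeling confuses luck with skill, so these methods can fail in stochastic environments [7, 8, 9]. The case for using them is that many environments are nearly deterministic. For a single round, Brandfonbrener et al. [1] made this case rigorous. If the noise is $\epsilon$ and the data achieves the target with probability $\alpha$, the error scales as $\epsilon/\alpha$.

In a loop, however, each round's errors become the next round's training data. Štrupl et al. [2] proved stability for any fixed number of rounds. For infinitely many rounds they proved it in two special cases and for a regularized variant, and they stated the general case as an open problem. We address three questions:

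- Does eUDRL remain near-optimal forever when the noise is small?
- How much can iteration gain or lose relative to a single round?
- Do the guarantees survive inexact fitting and finite data?

Our starting point is the coverage argument of [1]. In a loop, *the coverage available to the next round is the success probability of the current round*. Coverage can therefore renew itself. We show that it does for every command that is issued often enough relative to the noise, and this gives stability of the objective in every environment. Renewal can fail for commands that the policy stops visiting and for commands that are rarely issued. The first failure disproves stability of the policies. The second produces a slow collapse that is invisible in any fixed number of rounds.

## 2 Preliminaries

### 2.1 Setup

We use the setting of [2]. States, actions and goals form finite sets, and $\rho$ maps states to goals. Returns can serve as goals by storing the accumulated reward in the state. A *command* $x=(s,h,g)$, with $1\le h\le H$, asks the agent to start at $s$ and be at a state with goal $g$ after exactly $h$ steps.

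An episode draws $(s_0,h,g)$ from a distribution $\mu$ supported on $K$ commands. For $0\le t<h$ it samples $a_t\sim\pi(\cdot|s_t,h-t,g)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. Let $V^\pi(x)$ be the probability that $\rho(s_h)=g$ starting from $x$. Let $J(\pi)=\sum_x\mu(x)V^\pi(x)$ and $J^*=\max_\pi J(\pi)$. The *regret* of $\pi$ is $J^*-J(\pi)$.

As in [1], the environment is *$\epsilon$-near deterministic* if there is a map $T$ with $P(T(s,a)|s,a)\ge1-\epsilon$ for all $s,a$. A transition that disagrees with $T$ is a *slip*. For $x=(s,h,g)$, write $xa=(T(s,a),h-1,g)$. The *nominal value* $v^\pi$ is the success probability under $T$:
$$v^\pi(s,0,g)=\mathbb 1[\rho(s)=g],\qquad v^\pi(x)=\sum_a\pi(a|x)\,v^\pi(xa).$$
Call $x$ *feasible* if $v^\pi(x)>0$ for some $\pi$, and let $X$ be the set of feasible commands in the support of $\mu$.

An episode with command $x$ succeeds without slipping with probability at least $(1-\epsilon H)v^\pi(x)$. An infeasible command succeeds with probability at most $\epsilon H$. Hence
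$$J^*-J(\pi)\le\epsilon H+\sum_{x\in X}\mu(x)\big(1-v^\pi(x)\big).\tag{1}$$

### 2.2 The eUDRL update

A segment $(i,j)$ of an episode has hindsight label $x_{ij}=(s_i,j-i,\rho(s_j))$. We treat two rules for choosing the *training segments* of an episode of length $h$:

- **All segments:** every $0\le i<j\le h$. Set $L=H(H+1)/2$.
- **Trailing segments:** every $0\le i<j=h$. Set $L=H$.

Every result below holds for both rules.

Given a distribution over episodes, let $F(x,a)$ be the expected number of training segments with label $x$ and first action $a$, and let $D(x)=\sum_aF(x,a)$. The log loss is minimized by
$$\pi^+(a|x)=F(x,a)/D(x),$$
taken to be uniform where $D(x)=0$. The excess log loss per episode of any other policy is
$$\Delta(\pi)=\sum_xD(x)\,\mathrm{KL}\big(\pi^+(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$

Throughout, the initial policy $\pi_0$ has full support. *Exact eUDRL* sets $\pi_{n+1}=\pi^+$, computed from the episode distribution of $\pi_n$. We write $v_n=v^{\pi_n}$.

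### 2.3 Related work

The closest work is [2]. Its asymptotic results concern the *critical* commands, which are those lying on a successful nominal path from some $x\in X$. It shows that the accumulation points of $\pi_n$ concentrate on optimal actions at these commands as $\epsilon\to0$, a property called relative continuity, and it deduces continuity of the objective. The proofs use fixed-point recursions and require one of two conditions: either $\mu$ gives positive mass to every critical command, or every critical command has a unique optimal action. The same paper treats the general case when each iterate is mixed with the uniform policy. It does not consider function approximation or sampling error.

Ghosh et al. [5] show that GCSL optimizes a lower bound on the objective. Eysenbach et al. [9] show that iteration can reduce performance, and trace this to averaging over commands. If only episodes that achieve their own command are imitated, one obtains reward-weighted regression, or success conditioning, which converges to an optimal policy [10, 11, 12]. Those analyses rest on monotone improvement, which relabeling destroys.

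We take from [1] the idea that near determinism and coverage together control a conditioned policy, through a cancellation along the trajectory. Our version of the cancellation is a performance-difference argument in the style of [14], combined with the Gibbs variational inequality. Foster et al. [13] obtained related fast rates for log-loss behavior cloning.

## 3 When is eUDRL stable?

The theorem of [1] cannot simply be applied once per round, because its proof uses data from a single behavior policy $\beta(a|s)$. Here the data mixes policies whose original commands have been erased, and it pools segments with different start times. We need a version that assumes nothing about how the data was produced.

**Lemma 1 (Alignment for relabeled data).** *Consider any distribution over episodes. Let $M(x)$ be the expected number of training segments that start at time $0$ and have label $x$. Let $\eta$ be the expected number of training segments whose first transition is a slip. Then every policy $\pi$ satisfies*
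$$\sum_xM(x)\big(1-v^\pi(x)\big)\le2\big(\eta+\Delta(\pi)\big).$$

Appendix A.1 gives the proof. The lemma asks for coverage only at the start of an episode. It needs no lower bound on visits to intermediate commands, which is what the two conditions of [2] supply.

Now let $\epsilon H\le1/2$ and let the data come from $\pi_n$. Successful episodes keep their original command as a label, so $M(x)\ge\mu(x)v_n(x)/2$. Also $\eta\le\epsilon L$. If $\Delta(\pi_{n+1})\le\Delta$, we obtain the *renewal inequality*
$$\sum_{x\in X}\mu(x)\,v_n(x)\big(1-v_{n+1}(x)\big)\le4\delta,\qquad\delta:=\epsilon L+\Delta.\tag{2}$$

**Theorem 1 (Stability of the objective).** *Let $\delta=\epsilon L+\Delta$, and suppose that:*

1. *Near determinism: the environment is $\epsilon$-near deterministic with $\epsilon H\le1/2$.*
2. *Fit: each $\pi_{n+1}$ has excess log loss at most $\Delta$ on the episode distribution of $\pi_n$.*
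3. *Initial coverage: $\mu(x)\min\{v_0(x),1/2\}\ge8\delta$ for all $x\in X$.*

*Then for every $n\ge2$,*
$$\sum_{x\in X}\mu(x)\big(1-v_n(x)\big)\le8\delta\qquad\text{and}\qquad J^*-J(\pi_n)\le9\delta.$$

The theorem and the next two corollaries are proved in Appendix A.2. For exact eUDRL, the third assumption holds as soon as $\epsilon$ is small. This answers the open problem for the objective.

**Corollary 1.** *Fix any $T$, $\mu$ and $\pi_0$, and let $J_T^*$ be the optimal objective under $T$. There is an $\epsilon_0>0$ such that, for every kernel that is $\epsilon$-near $T$ with $\epsilon\le\epsilon_0$, exact eUDRL satisfies*
$$\sup_{n\ge2}\,|J(\pi_n)-J_T^*|\le9\epsilon L.$$

For a feasible command $y$, let $O(y)=\{a:ya\text{ is feasible}\}$ be its optimal actions under $T$.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that every successful nominal path from some $x\in X$ passes through $y$. Then $\pi_n(O(y)|y)\ge1-8\delta/\mu(x)$ for all $n\ge2$.*

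Under either condition of [2], every critical command has this property. So Corollary 2 contains both of their special cases.

**Tightness.** For each $H\ge3$ there are fixed $T,\mu,\pi_0$ such that, for every small $\epsilon$, some $\epsilon$-near deterministic kernel forces regret at least $\epsilon L/192$ at all $n\ge2$ (Appendix A.4). Corollary 1 is therefore sharp in both $\epsilon$ and $H$. In the worst case, training on all segments costs $\epsilon H^2$, while training on trailing segments costs $\epsilon H$.

**Abandoned commands.** One might expect Corollary 2 to extend to all critical commands. It does not.

**Theorem 2 (Instability of the policies).** *There is a six-state problem with $H=2$ and a critical command $y$ with the following property. For every $\pi_0$, exact eUDRL has $\pi_n(O(y)|y)=1$ for all $n\ge1$ when $\epsilon=0$. But for every $\epsilon\in(0,1)$, some $\epsilon$-near deterministic kernel gives $\pi_n(O(y)|y)\to0$.*

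*Proof.* The states are $s,s',u,w$ and the absorbing states $g,g'$. The map $\rho$ is the identity, and $T$ is as follows.

| | $s$ | $s'$ | $u$ | $w$ |
|---|---|---|---|---|
| action 1 | $u$ | $u$ | $g$ | $g$ |
| action 2 | $w$ | $u$ | $g'$ | $g$ |

The only noise is that action 2 at $u$ slips to $g$ with probability $\epsilon$. Let $\mu$ be uniform on $(s,2,g)$ and $(s',2,g')$. The command $y=(u,1,g)$ is critical, and $O(y)=\{1\}$. When $\epsilon=0$, only action 1 produces the label $y$, which gives the first claim.

Let $\epsilon>0$, and write $p_n=\pi_n(1|s,2,g)$ and $q_n=\pi_n(1|y)$. Only action 2 produces the label $(u,1,g')$, so $\pi_n(2|u,1,g')=1$ for $n\ge1$. For such $n$,
$$q_{n+1}=\frac{p_nq_n}{p_nq_n+p_n(1-q_n)\epsilon+\epsilon}\le\frac{p_n}{p_n+\epsilon},\qquad\frac{p_{n+1}}{1-p_{n+1}}=\big(q_n+(1-q_n)\epsilon\big)\frac{p_n}{1-p_n}.$$
The first relation gives $q_n\le1/(1+\epsilon)$ for $n\ge2$. The multiplier in the second is then bounded away from $1$, so $p_n\to0$. The first relation now gives $q_n\to0$. ∎

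Noise makes the route through $u$ slightly worse, so the learner abandons it. From then on, the data for $y$ consists of the other command's accidents. The value of $y$ tends to $\epsilon$, although its optimal value is $1$. Thus relative continuity of the limiting policies is false in general, and so is continuity of the limiting values on critical commands.

## 4 Long-run regret of eUDRL

The threshold in Theorem 1 depends on the rarest command and on the initial policy. We now drop that assumption and ask what each of these costs.

**Theorem 3 (Regret without a threshold).** *Run exact eUDRL, and suppose that:*

1. *Near determinism: the environment is $\epsilon$-near deterministic with $\epsilon H\le1/2$.*
2. *Initial coverage: $v_0(x)\ge\alpha$ for all $x\in X$.*

*Let $\sigma_n=\sum_{r=0}^{n-2}H^{-r}$. Then for every $n\ge2$,*
$$J^*-J(\pi_n)\le9\epsilon L+\mu\{x:\mu(x)<16\epsilon L\}+\epsilon L\min\Big\{\frac8\alpha,\ \frac{4H}{\alpha^{1/\sigma_n}}\Big\}.$$

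See Appendix A.3 for the proof. The middle term is at most $16\epsilon LK$. The exponent $1/\sigma_n$ decreases from $1$ to $1-1/H$.

**Tightness.** Both the dependence on $K$ and the limiting exponent are real.

**Theorem 4 (Collapse and trapping).** *Let $H\ge3$ and $0<\epsilon\le1/(2H)$. For each statement below there are an $\epsilon$-near deterministic problem and a full-support $\pi_0$ for which exact eUDRL satisfies it.*

1. *$J(\pi_0)\ge1-2\epsilon H$, but $\limsup_nJ(\pi_n)\le2\epsilon H$.*
2. *For given $K\ge5$ and $\alpha<1$: there are $K$ commands, $v_0\ge\alpha$ on $X$, and, for a universal $c>0$,*
$$\liminf_n\big(J^*-J(\pi_n)\big)\ge c\min\{1,\epsilon LK\}.$$
3. *For given $0<\alpha\le1/2$: there are $H+1$ commands, $v_0\ge\alpha$ on $X$, and for all $n$,*
$$J^*-J(\pi_n)\ge\frac1{64H}\min\{1,\epsilon\,\alpha^{-(1-1/H)}\}.$$

The constructions are in Appendices A.4 and A.5.

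Part 1 may look incompatible with (2), which implies that $\sum_{x\in X}\mu(x)(1-v_n(x))$ grows by at most $4\epsilon L$ per round. The explanation is that damage is cheap to maintain. Consider a command that needs two correct decisions in a row. Once both are unlikely, genuine successes are so rare that a tiny amount of misleading data outweighs them. In our construction, a slow drift among nearly equivalent actions points a constant share of the noise at one such command after another, and none of them recovers.

Combining Theorems 3 and 4 gives the worst case.

**Corollary 3 (Worst-case long-run regret).** *Let $H\ge3$, $K\ge H+2$, $\epsilon\le1/(2H)$ and $\alpha\le1/2$. Over all $\epsilon$-near deterministic problems with at most $K$ commands and $v_0\ge\alpha$ on $X$, the supremum of $\limsup_n(J^*-J(\pi_n))$ equals*
$$\min\big\{1,\ \epsilon\big(K+\alpha^{-(1-1/H)}\big)\big\}$$
*up to factors polynomial in $H$. For $\alpha=1/2$ it equals $\min\{1,\epsilon LK\}$ up to universal constants.*

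## 5 Sample complexity of eUDRL

Lemma 1 holds for any distribution over episodes, including the empirical distribution of a batch. So we never need to show that the empirical policy is close to the population policy.

**Theorem 5 (Stability with finite batches).** *Suppose each round draws $N$ fresh episodes from $\pi_n$, and $\pi_{n+1}$ is the policy $\pi^+$ of their empirical distribution. Fix $n_{\max}\ge2$ and $\zeta\in(0,1)$, and let*
$$\delta=8\epsilon L+\frac{2H}N\log\frac{(K+1)n_{\max}}\zeta.$$
*If assumptions 1 and 3 of Theorem 1 hold with this $\delta$, then with probability at least $1-\zeta$,*
$$J^*-J(\pi_n)\le9\delta\qquad\text{for all }2\le n\le n_{\max}.$$

Appendix A.6 gives the proof. The required batch size grows only logarithmically with the number of rounds. The numbers of states and actions do not enter the bound.

## 6 Comparing eUDRL with alternative methods

**One round of RCSL.** The bound of [1] scales as $\epsilon/\alpha$ and has no dependence on $K$. By Corollary 3, unlimited iteration gains a factor $\alpha^{1/H}$ and pays an additive $\epsilon K$. A uniform initial policy on $A$ actions guarantees $\alpha=A^{-H}$, so the coverage term improves only from $A^H$ to $A^{H-1}$.

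**Regularized eUDRL.** Mixing $\pi^+$ with the uniform policy at rate $\xi\le1/2$ gives $\Delta\le-L\log(1-\xi)\le2\xi L$. Under its assumptions, Theorem 1 then bounds the regret by $9(\epsilon+2\xi)L$. Those assumptions only become easier as $\xi$ decreases to $0$, so stability of the objective does not depend on forced exploration.

**Keeping the initial data.** Suppose that a fixed fraction $\lambda$ of every round's episode distribution comes from $\pi_0$, and that the fit is exact. Then $M(x)\ge\lambda\alpha\mu(x)/2$ on $X$. Lemma 1 and (1) bound the regret by $\epsilon H+4\epsilon L/(\lambda\alpha)$ for all $n\ge1$, whatever $K$ is. The collapse in Theorem 4 is therefore a cost of forgetting.

## 7 Discussion

The general stability question has different answers for the objective and for the policies. Near every deterministic environment, the objective stays within $O(\epsilon L)$ of optimal forever. The policy, however, can become entirely wrong on commands that it has stopped visiting. This matters if a trained model is later given subgoals that were never issued during training.

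The safe noise level also shrinks as the set of commands grows, and good early performance does not rule out a later collapse. Our bounds identify two safeguards: issue every command with probability well above $\epsilon L$, or retain a fixed share of data with good coverage.

Some questions remain. The coverage term is tight only up to factors polynomial in $H$. We bound the iterates but do not show that they converge. Finally, the collapse construction is adversarial, and we do not know how often its mechanism occurs in natural tasks.

## References

[1] D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS 2022. arXiv:2206.01079.

[2] M. Štrupl, O. Szehr, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.

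[3] J. Schmidhuber. Reinforcement learning upside down: Don't predict rewards, just map them to actions. arXiv:1912.02875, 2019.

[4] R. K. Srivastava, P. Shyam, F. Mutz, W. Jaśkowski, J. Schmidhuber. Training agents using upside-down reinforcement learning. arXiv:1912.02877, 2019.

[5] D. Ghosh, A. Gupta, A. Reddy, J. Fu, C. Devin, B. Eysenbach, S. Levine. Learning to reach goals via iterated supervised learning. ICLR 2021.

[6] Q. Zheng, A. Zhang, A. Grover. Online decision transformer. ICML 2022.

[7] M. Štrupl, F. Faccio, D. R. Ashley, J. Schmidhuber, R. K. Srivastava. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. arXiv:2205.06595, 2022.

[8] K. Paster, S. McIlraith, J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. NeurIPS 2022.

[9] B. Eysenbach, S. Udatha, S. Levine, R. Salakhutdinov. Imitating past successes can be very suboptimal. NeurIPS 2022.

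[10] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber. Reward-weighted regression converges to a global optimum. AAAI 2022.

[11] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

[12] M. Brun, X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

[13] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

[14] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

## A Proofs

### A.1 Proof of Lemma 1

We may assume $\Delta(\pi)<\infty$. Let $\psi=-\log\frac{1+v^\pi}2$. Then
$$\frac{1-v^\pi}2\le\psi\le\log2,\qquad e^{-\psi(x)}=\sum_a\pi(a|x)\,e^{-\psi(xa)}.$$
For $D(x)>0$, restrict the sum to the support of $\pi^+(\cdot|x)$ and apply Jensen's inequality:
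$$\psi(x)\le\sum_a\pi^+(a|x)\,\psi(xa)+\mathrm{KL}\big(\pi^+(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$
Multiply by $D(x)$ and sum over $x$. With $(i,j)$ ranging over training segments,
$$\mathbb E\sum_{(i,j)}\big[\psi(x_{ij})-\psi(x_{ij}a_i)\big]\le\Delta(\pi).$$
If transition $i$ is not a slip, then $x_{ij}a_i=x_{i+1,j}$. If it is a slip, then $\psi(x_{ij}a_i)-\psi(x_{i+1,j})\le1$. Therefore
$$\mathbb E\sum_{(i,j)}\big[\psi(x_{ij})-\psi(x_{i+1,j})\big]\le\Delta(\pi)+\eta.$$
Under either rule, an end time $j$ that is used at all is used with every $i<j$. The sum over $i$ telescopes to $\psi(x_{0j})-\psi(x_{jj})$. The label $x_{jj}=(s_j,0,\rho(s_j))$ has nominal value $1$, so $\psi(x_{jj})=0$. The left side thus equals $\sum_xM(x)\psi(x)$, which is at least $\frac12\sum_xM(x)(1-v^\pi(x))$. ∎

### A.2 Proof of Theorem 1 and its corollaries

Every term of (2) is nonnegative, so each is at most $4\delta$. If $x\in X$ and $v_n(x)\ge\min\{v_0(x),1/2\}$, assumption 3 gives
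$$1-v_{n+1}(x)\le\frac{4\delta}{\mu(x)v_n(x)}\le\frac12.$$
By induction, $v_n\ge1/2$ on $X$ for all $n\ge1$. Substituting this into (2) gives $\sum_{x\in X}\mu(x)(1-v_{n+1}(x))\le8\delta$ for $n\ge1$. The regret bound follows from (1) and $\epsilon H\le\delta$.

For Corollary 1, take $\Delta=0$ and choose $\epsilon_0>0$ so that assumptions 1 and 3 hold. This is possible because $X$ and $v_0$ depend only on $T,\mu,\pi_0$, and $v_0>0$ on the finite set $X$. We have $J_T^*=\mu(X)$ and
$$\mu(X)-8\epsilon L-\epsilon H\le J(\pi_n)\le\mu(X)+\epsilon H.$$

For Corollary 2, nominal success from $x$ requires reaching $y$ and then succeeding from $y$. Hence
$$1-8\delta/\mu(x)\le v_n(x)\le v_n(y)\le\pi_n(O(y)|y).\qquad∎$$

### A.3 Proof of Theorem 3

We first prove a second alignment inequality, which is stronger when values are small. Call a training segment *clean* if it contains no slip.

**Lemma 2.** *Consider any distribution over episodes, and let $v=v^{\pi^+}$. Let $M^c(x)$ be the expected number of clean training segments that start at time $0$ and have label $x$. Let $\eta'$ be the expected number of training segments that are not clean. Then $v(x)>0$ whenever $M^c(x)>0$, and*
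$$\sum_{x:\,M^c(x)>0}M^c(x)\,H\big(v(x)^{-1/H}-1\big)\le\eta'.$$

*Proof.* Consider a clean segment of positive probability, with label $x$ and first action $a$. Then $\pi^+(a|x)>0$. Moreover, $xa$ either labels a shorter clean segment or has horizon $0$ and value $1$. By induction on length, $v(xa)>0$ and $v(x)>0$.

For a label of horizon $h\ge1$ and positive value, let $\phi(x)=h(v(x)^{-1/h}-1)\ge0$. Let $\phi=0$ at horizon $0$. For a clean segment,
$$\phi(x)-\phi(xa)\le\frac{v(xa)}{v(x)}-1.\tag{3}$$
For $h=1$ this is an equality. For $h\ge2$ it is the AM–GM inequality applied to $v(xa)/v(x)$ and $h-1$ copies of $v(xa)^{-1/(h-1)}$.

Sum (3) over clean training segments and take expectations. For a fixed end time $j$, the clean segments are those with $i\ge i_0$ for some $i_0\le j$. The left side telescopes to $\phi(x_{i_0j})\ge0$. Keeping only the terms with $i_0=0$ shows that its expectation is at least $\sum_xM^c(x)\phi(x)$.

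On the right side, $\sum_aF(x,a)v(xa)/v(x)=D(x)$ whenever $v(x)>0$. So the ratios contribute at most the expected number of all training segments. Subtracting the expected number of clean segments leaves $\eta'$.

Finally, $h(v^{-1/h}-1)$ is nonincreasing in $h$, so $\phi(x)\ge H(v(x)^{-1/H}-1)$. ∎

For data from $\pi_r$ we have $M^c(x)\ge\mu(x)v_r(x)/2$ and $\eta'\le\epsilon HL$. Hence every $v_r$ is positive on $X$, and
$$\sum_{x\in X}\mu(x)\,v_r(x)\big(v_{r+1}(x)^{-1/H}-1\big)\le2\epsilon L.\tag{4}$$

*Proof of Theorem 3.* Call $x\in X$ *rare* if $\mu(x)<16\epsilon L$. Call it *stuck* if $v_r(x)<1/2$ for all $1\le r\le n-1$, and let $S$ be the set of stuck commands.

Suppose $x$ is neither. Then $v_r(x)\ge1/2$ for some $r\le n-1$. By (2) with $\delta=\epsilon L$, this persists in later rounds, so $v_{n-1}(x)\ge1/2$. Applying (2) again, these commands contribute at most $8\epsilon L$ to the sum in (1). Rare and stuck commands contribute at most their mass. It remains to bound $\mu(S)$.

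Inequality (2) at round $0$ gives $\mu(S)\le8\epsilon L/\alpha$.

For the other bound, note that $1-2^{-1/H}\ge1/(2H)$. So $v<1/2$ implies $v^{-1/H}-1\ge v^{-1/H}/(2H)$. By (4),
$$\sum_{x\in S}\mu(x)\,v_r(x)\,v_{r+1}(x)^{-1/H}\le4\epsilon HL\qquad(0\le r\le n-2).$$
Average these inequalities with weights $H^{-r}/\sigma_n$. In the weighted geometric mean, the intermediate values cancel:
$$\sum_{r=0}^{n-2}\frac{H^{-r}}{\sigma_n}\,v_rv_{r+1}^{-1/H}\ \ge\ \Big(v_0\,v_{n-1}^{-H^{-(n-1)}}\Big)^{1/\sigma_n}\ \ge\ \alpha^{1/\sigma_n}.$$
Thus $\mu(S)\le4\epsilon HL\,\alpha^{-1/\sigma_n}$. ∎

### A.4 Proof of Theorem 4, parts 1 and 2, and tightness of Corollary 1

A single policy is optimal for all commands at once. So the regret is at least the contribution of any subset of commands. We use this here and in Appendix A.5.

**Parameters.** Fix an integer $k\ge1$ and masses $b,m>0$ with $4b+km=1$. Let $h=H-1$ for trailing segments and $h=\lceil H/2\rceil$ for all segments. In both cases $h\ge2$ and $(H-h)(h-1)\ge L/6$. Set
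$$z=\frac{b\epsilon L}{12},\qquad\theta=\frac b{48},\qquad\text{so that}\quad\theta\epsilon H\le\frac z4.$$

**Environment.** An action is a pair consisting of an index in $\{1,\dots,k\}$ and a move in $\{\mathrm{go},\mathrm{stay}\}$. For each $i\le k$ there are states $u_i,w_i$, at which only the move matters, and an absorbing state $g_i$.

- At $u_i$, go leads to $w_i$. Stay leads back to $u_i$, but slips to $g_i$ with probability $\epsilon$.
- At $w_i$, go leads through a deterministic corridor to $g_i$, taking $h-1$ steps in total. Stay leads back to $w_i$, but slips to $g_i$ with probability $\theta\epsilon$.

There are also four start states, at which only the index matters. At two of them (type $U$), index $i$ leads to $u_i$. At the other two (type $W$), it leads to $w_i$. One start state of each type is *static* and noiseless. The other is *drifting*: there, index $i$ slips to an absorbing dead state with probability $1-f_i$, where
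$$f_i=e^{-\gamma(k-i)}\ge1-\epsilon,\qquad\gamma=\epsilon/k.$$
All $u_i$ share the goal $U$, and all $w_i$ share the goal $W$. Every other state has its own goal.

**Commands.** Each start state $o$ has a *source* command of mass $b$, namely $(o,H,U)$ or $(o,H,W)$ according to its type. Each $y_i=(u_i,h,g_i)$ has mass $m$. Write $y_i'=(w_i,h-1,g_i)$.

The optimal value of $y_i$ is $1$. If the agent first stays, it is too late to use the corridor, and only a slip can succeed. Hence
$$1-V^\pi(y_i)\ge\big(1-\pi(\mathrm{go}|y_i)\big)(1-\epsilon H).\tag{5}$$

**Initial policy.** Static sources choose a uniform index. Drifting sources choose $i$ with probability $c_0(i)\propto e^{-\gamma Bi^2/2}$, where $B$ is fixed below. Elsewhere, $\pi_0$ is any full-support policy whose move probabilities are symmetric in $i$. Make go likely at $y_i,y_i'$, and make stay likely under the goals $U,W$. This achieves $v_0\ge\alpha$ on $X$ for any prescribed $\alpha<1$.

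**Step 1: the sources.** Only stay can produce a label $(u_i,t,U)$ or $(w_i,t,W)$. For $1\le t\le H-1$ these labels have positive weight in every round, because of the static sources. So from round $1$ on, sources always stay.

In any round, a source that has reached $u_i$ or $w_i$ succeeds with a probability that does not depend on $i$. Its own label arises only from its own episodes. Static sources therefore remain uniform, and drifting sources choose $i$ in round $n$ with probability
$$c_n(i)\propto c_0(i)f_i^{\,n}\propto\exp\Big(-\frac{\gamma B}2\Big(i-\frac nB\Big)^2\Big).$$
For $n\in[iB,\,iB+B/4]$ this gives $c_n(i)\ge1/(1+ke^{-\gamma B/4})$. Choose $B$ large enough that each $i$ has $c_n(i)\ge1/2$ during at least $\log_2(4/(\theta z))$ consecutive rounds with $n\ge1$.

**Step 2: the data at $y_i$ and $y_i'$.** Fix $i$ and $n\ge1$. Let $p_n=\pi_n(\mathrm{go}|y_i)$ and $q_n=\pi_n(\mathrm{go}|y_i')$.

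The sources of each type choose index $i$ with total mass $b(c_n(i)+1/k)$. Consider such an episode of type $U$, and times with $1\le t\le H-h$ and $t\le t'<t+h$. With probability at least $\epsilon(1-\epsilon)^{H-1}\ge\epsilon/2$, its first slip is at transition $t'$. In that case $(t,t+h)$ is a training segment with label $y_i$ and move stay. For fixed $t$ these events are disjoint.

The same holds for type $W$ and label $y_i'$, with $2\le t\le H-h+1$, $t\le t'<t+h-1$, and probability at least $\theta\epsilon/2$. In each case there are at least $(H-h)(h-1)\ge L/6$ pairs $(t,t')$. Therefore
$$F(y_i,\mathrm{stay})\ge z\big(c_n(i)+\tfrac1k\big),\qquad F(y_i',\mathrm{stay})\ge\theta z\big(c_n(i)+\tfrac1k\big).\tag{6}$$

Only episodes with command $y_i$ contribute the move go at these labels, through the segments $(0,h)$ and $(1,h)$. After go followed by stay, success requires a slip at $w_i$. Therefore
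$$F(y_i,\mathrm{go})\le mp_n\min\{1,\ q_n+\theta\epsilon H\},\qquad F(y_i',\mathrm{go})=mp_nq_n.\tag{7}$$

**Step 3: every $y_i$ is lost.** Assume now that
$$m\le\frac{\theta z}4=\frac{b^2\epsilon L}{2304}.\tag{8}$$
In a round with $c_n(i)\ge1/2$, (6) and (7) give
$$p_{n+1}\le\frac{2mp_n}z\le\frac{p_n}2,\qquad q_{n+1}\le\frac{2mq_n}{\theta z}\le\frac{q_n}2.$$
By Step 1, there is a round at which $p_n,q_n\le\theta z/4$.

In every round $n\ge1$, the terms $1/k$ in (6), together with $mk\le1$, give
$$p_{n+1}\le p_n\Big(\frac{q_n}z+\frac14\Big),\qquad q_{n+1}\le q_n\,\frac{p_n}{\theta z}.$$
So once $p_n,q_n\le\theta z/4$, both at least halve in every later round. Thus $p_n\to0$, and (5) gives $\limsup_nV^{\pi_n}(y_i)\le\epsilon H$ for each $i$.

**Part 1.** Take $b=\epsilon H/4$ and $\alpha=1-\epsilon H$. Take $k$ large enough that $m=(1-4b)/k$ satisfies (8). Then $J(\pi_0)\ge(1-\epsilon H)^2\ge1-2\epsilon H$, and $\limsup_nJ(\pi_n)\le4b+\epsilon H=2\epsilon H$.

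**Part 2.** Take $k=K-4\ge K/5$ and $m=\min\{1/(2k),\ \epsilon L/(64\cdot2304)\}$. Then $b=(1-km)/4\ge1/8$, so (8) holds. The limit inferior of the regret is at least $km(1-\epsilon H)\ge km/2\ge c\min\{1,\epsilon LK\}$.

**Tightness of Corollary 1.** Take $k=1$, $m=1/2$ and $b=1/8$, so that $T,\mu,\pi_0$ do not depend on $\epsilon$. Inequalities (6) and (7) did not use (8). They give $F(y_1,\mathrm{stay})\ge2z$ and $F(y_1,\mathrm{go})\le1/2$. If $z\le1/4$, then $1-p_n\ge2z$ for all $n\ge2$. By (5), the regret is at least $z/2=\epsilon L/192$. ∎

### A.5 Proof of Theorem 4, part 3

The states are $u_1,\dots,u_H$ and the absorbing states $d_1,\dots,d_H$ and $g=u_{H+1}$. The map $\rho$ is the identity. At $u_t$, action go leads to $u_{t+1}$. Action quit leads to $d_t$, but slips to $g$ with probability $\epsilon$. Let
$$y_t=(u_t,H-t+1,g),\qquad e_t=(u_t,H-t+1,d_t),$$
$$p=\alpha^{1/H},\qquad m=\frac{\min\{1,\epsilon p/\alpha\}}{16H},\qquad b=\frac{1-m}H\ge\frac1{2H}.$$
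Give mass $m$ to $y_1$ and mass $b$ to each $e_t$. Set $\pi_0(\mathrm{go}|y_t)=p$ and $\pi_0(\mathrm{go}|e_t)=pb\epsilon/4$, and let $\pi_0$ be uniform elsewhere. Then $v_0(y_1)=\alpha$ and $v_0(e_t)\ge1/2\ge\alpha$. Only quit produces the label $e_t$, so $\pi_n(\mathrm{go}|e_t)=0$ for $n\ge1$.

We show by induction that $\pi_n(\mathrm{go}|y_t)\le p$ for all $t$. Suppose this holds in round $n$. Episodes with command $e_t$ give $F(y_t,\mathrm{quit})\ge b\epsilon/2$.

An episode contributes to $F(y_t,\mathrm{go})$ at most once, and only if its first action is go and it ends at $g$. Under command $y_1$, this requires either $H$ consecutive go actions, or an initial go and a later slip. That has probability at most $\alpha+p\epsilon$. All other commands together contribute at most $pb\epsilon/4$. Hence
$$F(y_t,\mathrm{go})\le m\alpha+mp\epsilon+\frac{pb\epsilon}4\le\frac{pb\epsilon}2.$$
It follows that $\pi_{n+1}(\mathrm{go}|y_t)\le p$.

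In every round, command $y_1$ therefore fails with probability at least $(1-\alpha)(1-\epsilon)\ge1/4$, while its optimal value is $1$. The regret is at least $m/4$, and $p/\alpha=\alpha^{-(1-1/H)}$. ∎

### A.6 Proof of Theorem 5

Let $\ell=\log((K+1)n_{\max}/\zeta)$. Condition on the history up to round $n$, and suppose that $v_n\ge\min\{v_0,1/2\}$ on $X$. Below, $\eta$ and $M$ refer to the empirical distribution of the batch.

The number $Z$ of slips in the batch satisfies
$$\mathbb E\,e^Z\le\big(1+(e-1)\epsilon\big)^{NH}\le e^{2\epsilon NH}.$$
So $Z\le2\epsilon NH+\ell$, except with probability $e^{-\ell}$. Each slip is the first transition of at most $\omega$ training segments, where $\omega=1$ for trailing segments and $\omega=H$ for all segments. Since $\omega H\le2L$,
$$\eta\le\frac{\omega Z}N\le4\epsilon L+\frac{H\ell}N=\frac\delta2.$$

For $x\in X$, the number of successful episodes with command $x$ is binomial, with mean at least $N\mu(x)v_n(x)/2\ge4N\delta\ge8\ell$. By the multiplicative Chernoff bound, it is at least half its mean, except with probability $e^{-\ell}$. In that case $M(x)\ge\mu(x)v_n(x)/4$.

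Apply Lemma 1 to the empirical distribution, for which $\Delta(\pi_{n+1})=0$. Except with probability $(K+1)e^{-\ell}$,
$$\sum_{x\in X}\mu(x)\,v_n(x)\big(1-v_{n+1}(x)\big)\le8\eta\le4\delta.$$
This is (2). The induction of Appendix A.2 and a union bound over $n_{\max}$ rounds complete the proof. ∎
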